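# Two entries per row: fast Jacobi and Gauss–Seidel schemes for sparse, strongly coupled, diagonally dominant Z-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Preconditioners $I+S$ that eliminate a few entries per row are known to accelerate the Jacobi and Gauss–Seidel methods for M-matrices. Noutsos and Tzoumas [JCAM 188 (2006) 89–106] asked for the best choice of $S$ and of the number of its entries. We study how much can be gained when the values of the entries are free, as well as their positions. Let $A$ be a nonsingular Z-matrix of order $n$, diagonally dominant by rows and columns, with a graph of bounded degree in which the strong couplings connect all the unknowns. Up to powers of $\log(n\|A^{-1}\|)$, we prove that $n/k$ entries, at most two per row, make the Jacobi method converge in $k^2$ steps. The same holds for the Gauss–Seidel method in any prescribed ordering. For polynomially conditioned matrices of this class, $o(n)$ entries therefore give polylogarithmic iteration counts. On square grids, $k$ steps suffice. Both orders are optimal in the worst case, up to logarithmic factors, among iterations with polynomially bounded transient growth.

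*MSC:* Primary 65F10

*Keywords:* Jacobi and Gauss–Seidel methods; Diagonally dominant Z-matrices; Sparse preconditioners; Schur complements

## 1. Introduction and preliminaries

Let

$$Ax=b \tag{1.1}$$

be a linear system whose matrix $A\in\mathbb R^{n,n}$ is a nonsingular Z-matrix, so that $a_{ij}\le0$ for $i\ne j$. We are concerned with the ordinary point Jacobi and Gauss–Seidel methods applied to

$$\widetilde Ax=\widetilde b,\qquad \widetilde A=(I+S)A,\quad \widetilde b=(I+S)b, \tag{1.2}$$

where $S$ is sparse and has zero diagonal.

Milaszewicz [14] chose $S$ to eliminate a column of $A$, and Gunawardena et al. [8] chose it to eliminate the first superdiagonal. Parameters were introduced by Kohno et al. [12] and studied further by Hadjidimos et al. [9]. Noutsos and Tzoumas [15] allowed arbitrary positions and several entries per row, and proved that no such elimination slows either method. They asked which $S$ is optimal, and how the number of its entries should be balanced against the number of iterations.

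For the five-point Laplacian, the unpreconditioned methods need of the order of $n$ steps and SOR needs $\sqrt n$ steps [20]. To our knowledge, the results on (1.2) have not improved on the latter order. For Jacobi it cannot be improved as long as $S$ couples only nearby unknowns, since information has to cross the grid (see Rüde [18]).

Much faster methods of other forms are known. Griebel [7] interpreted multilevel methods as classical iterations on an enlarged system. Nearly linear solvers for diagonally dominant systems apply chains of sparse matrices or sparse triangular factorizations [17,13,5,16]. We show that a comparable speed is possible within (1.2) itself. There are no additional unknowns, no reordering and no inner iterations, and almost all the equations are left unchanged.

The starting point is Milaszewicz's preconditioner. Once the column of an unknown has been eliminated, that unknown no longer affects the others and can store any number. A small set of such unknowns is made to run a coarse solver while the iteration proceeds. The main difficulty is that this solver observes only a few equations, whose residuals are distorted by the delayed response of all the others. We remove the distortion with a sparse model, which exists because of the sign structure of $A$.

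Section 2 states the main theorem and explains how eliminated unknowns serve as memory. Section 3 provides the sparse approximations, and Section 4 contains the construction and its convergence analysis. In Section 5 we prove the matching lower bounds. Section 6 treats Krylov subspace methods and the model problems of [15].

Norms without a subscript are Euclidean. The symbol $\le$ is entrywise and $\preceq$ is the semidefinite order. We call a matrix $G$ *dominant* if it is a nonsingular Z-matrix with nonnegative row sums $r_i$, nonnegative column sums $c_i$, and diagonal entries at most $1$. Such a matrix is an M-matrix, and its principal submatrices and Schur complements are dominant (see [1]). Its symmetric part $H=H(G)=(G+G^T)/2$ satisfies

$$2x^*Hx=\sum_{i\ne j}|g_{ij}|\,|x_i-x_j|^2+\sum_i(r_i+c_i)|x_i|^2. \tag{1.3}$$

By Cauchy–Schwarz in each row, $\|Gx\|^2\le2x^*Hx$. Hence $H$ is positive definite and $\|H^{-1}\|\le2\|G^{-1}\|^2$.

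If $G'$ is the Schur complement of $G$ on an index set $U$, then

$$x_U^TG'x_U=x^TGx\quad\text{whenever }Gx\text{ vanishes outside }U. \tag{1.4}$$

In particular, $\lambda_{\min}(H(G'))\ge\lambda_{\min}(H(G))$. We put

$$\|E\|_H=\|H^{1/2}EH^{-1/2}\|,\qquad \|E\|_*=\|H^{-1/2}EH^{-1/2}\|,$$

and recall that, for a real matrix $E$ and $\theta>0$,

$$H(E)\succeq\theta H\quad\Longrightarrow\quad\|H^{1/2}E^{-1}H^{1/2}\|\le1/\theta. \tag{1.5}$$

## 2. Preconditioners with free entries

Two distinct indices $i,j$ are *adjacent* if $a_{ij}\ne0$ or $a_{ji}\ne0$. Distances refer to this graph. For $\beta>0$, the *strong graph* consists of the pairs with $\max(|a_{ij}|,|a_{ji}|)\ge\beta$.

We denote by $\mathcal Z(\Delta,\beta)$ the class of dominant matrices in which every index has at most $\Delta$ adjacent indices and the strong graph is connected. No symmetry or geometry is assumed. Throughout,

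$$\ell=\ln(8n\|A^{-1}\|)\ge2.$$

In Sections 2–4, the constants in $O(\cdot)$ depend only on $\Delta$ and $\beta$.

**Theorem 2.1.** *There is a constant $c_0=c_0(\Delta,\beta)$ with the following property. Let $A\in\mathcal Z(\Delta,\beta)$ and $1\le k\le n/\ell^{c_0}$. Fix either the Jacobi method or the Gauss–Seidel method in any given ordering.*

(a) *There is a real matrix $S$ with zero diagonal, at most two nonzero entries per row and at most $n/k$ nonzero entries altogether, such that $I+S$ is nonsingular, $\widetilde A$ has nonzero diagonal entries, and the iteration matrix $T$ of the method for (1.2) satisfies*

$$\|T^j\|\le e^{c_0\ell}\,e^{-j/\tau},\quad j\ge0,\qquad\text{with }\tau=k^2\ell^{c_0}. \tag{2.1}$$

*In particular, $\rho(T)\le e^{-1/\tau}$.*

(b) *If the strong graph contains a spanning $\sqrt n\times\sqrt n$ grid, then (a) holds with $\tau=k\,\ell^{c_0}$.*

The error is thus reduced by a factor $\delta$ after $\tau(c_0\ell+\ln(1/\delta))$ steps. The matrix $\widetilde A$ has at most $(\Delta+1)n/k$ more nonzero entries than $A$. If $\|A^{-1}\|\le n^{O(1)}$, the choice $k=\ln n$ gives polylogarithmically many steps, each costing $1+o(1)$ times an unpreconditioned step.

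Some assumption on the couplings is necessary. If $A$ is a direct sum of $n/2$ nearly singular $2\times2$ blocks, then fewer than $n/2$ entries leave a block unchanged, together with its slow mode.

The theorem has the following limits. The matrix $\widetilde A$ need not be a Z-matrix, so we are not selecting among the elimination preconditioners of [15]. The factor $e^{c_0\ell}$ allows polynomial transient growth. We optimize neither $c_0$ nor the cost of finding $S$, and do not propose the construction as a practical algorithm. We do not know whether one entry per row would suffice.

### 2.1. Eliminated unknowns as memory

We number the unknowns in the given ordering. For a matrix $K$ and $\zeta\in\mathbb C$, let $K[\zeta]$ be obtained by multiplying by $\zeta$ the entries that act on the old iterate. These are the off-diagonal entries for Jacobi and the strictly upper triangular entries for Gauss–Seidel. The iteration matrix $T_K$ satisfies

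$$(I-\zeta T_K)^{-1}=K[\zeta]^{-1}K[0]. \tag{2.2}$$

Scaling the rows of $K$ does not change $T_K$. Scaling its columns changes $T_K$ by a diagonal similarity.

Let $R$ be a set of indices at pairwise distance at least $3$, and let $V$ be its complement. Then $A_{RR}$ is diagonal and each row of $A_{VR}$ has at most one nonzero entry. Define

$$\widehat A=A_{VV}-A_{VR}A_{RR}^{-1}A_{RV},\qquad E_\varepsilon=\begin{pmatrix}I&-A_{VR}A_{RR}^{-1}\\0&\varepsilon A_{RR}^{-1}\end{pmatrix}. \tag{2.3}$$

Block notation is for display only; the indices keep their order.

**Lemma 2.1.** *Let $K=P_0(\widehat A\oplus I_R)$ with $\|P_0\|\le e^{O(\ell)}$. Suppose that $1<r\le2$ and $\|K[\zeta]^{-1}\|\le e^{O(\ell)}$ for $|\zeta|\le r$. Then, for some $\varepsilon>0$, the matrix $P=P_0E_\varepsilon$ is nonsingular, $PA$ has nonzero diagonal entries, and $\|T_{PA}^j\|\le e^{O(\ell)}r^{-j}$ for all $j\ge0$.*

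**Proof.** We have

$$K_\varepsilon:=PA\,(I\oplus\varepsilon^{-1}I)=K+\varepsilon P_0\begin{pmatrix}0&0\\A_{RR}^{-1}A_{RV}&0\end{pmatrix}.$$

For a suitable $\varepsilon=e^{-O(\ell)}$, the bound on $K[\zeta]^{-1}$ holds for $K_\varepsilon[\zeta]^{-1}$ up to a factor $2$. The values $\zeta=1$ and $\zeta=0$ give the first two assertions. Cauchy's estimate in (2.2) gives the bound for $T_{K_\varepsilon}^j$, and undoing the column scaling costs a factor $1/\varepsilon$. □

It is therefore enough to precondition $\widehat A\oplus I_R$. A *cell* is a variable $y$, indexed in $R$, whose equation in $K[\zeta]$ is

$$y=\zeta(\alpha w+\alpha'w'). \tag{2.4}$$

Here $\alpha,\alpha'$ are real and $w,w'$ are other variables indexed in $R$. A *network* is a collection of cells.

For Jacobi, (2.4) is obtained from the row $y-\alpha w-\alpha'w'$ of $K$.

For Gauss–Seidel, the factor $\zeta$ is missing when $w$ precedes $y$. To restore it, reserve any two spare indices of $R$ as relays, whose rows merely copy a value. If one of them is not between $w$ and $y$, pass $w$ through that one. Otherwise pass $w$ through the later one and then through the earlier one. In either case exactly one transfer goes backwards in the ordering, and it contributes one factor $\zeta$.

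Hence every network can be realized by either method, in any ordering, with at most five indices per cell.

## 3. Sparse approximations of dominant matrices

In this section $G$ is a dominant matrix of order $p\le n$, and $H=H(G)$ satisfies $\|H^{-1}\|\le e^{O(\ell)}$. A matrix is called *sparse* if it has at most $p\,\ell^{O(1)}$ rows, columns and nonzero entries.

Lemmas 3.1 and 3.3 adapt known results, and we prove them in the form needed here. The first uses the approximation introduced by Cohen et al. [6] and the short cycle method of Chu et al. [4]. See [11] for sharper sparsity bounds.

**Lemma 3.1.** *Let $Y\ge0$ satisfy $y_{ij}\le|g_{ij}|$ for $i\ne j$, and let $\ell^{-O(1)}\le\delta\le1/2$. There is a sparse $\widetilde Y\ge0$ with the same diagonal as $Y$, and with row and column sums at most those of $Y$, such that $\|Y-\widetilde Y\|_*\le\delta$. In particular, there is a sparse dominant $\widetilde G$ with $\|G-\widetilde G\|_*\le\delta$.*

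**Proof.** We may assume that $Y$ has zero diagonal. For $Z\ge0$, let $\mathcal E(Z)$ be the symmetric matrix of the form $\sum z_{ij}(x_i-x_j)^2$. By (1.3), $\mathcal E(Y)\preceq2H$. Round the entries of $Y$ down to multiples of $2^{-s}$, where $s=O(\ell)$ is such that the error is at most $\delta/2$ in $\|\cdot\|_*$.

We perform one stage for each $\theta=2^{-s},2^{-s+1},\dots,1$. At the start of a stage the current matrix is $Z+Z'$, where $Z,Z'\ge0$, the entries of $Z$ are multiples of $\theta$, and $\mathcal E(Z+Z')\preceq3H$. Initially $Z'=0$.

The positions where $Z/\theta$ is odd form a bipartite graph on the rows and columns. A graph with $2p$ vertices and more than $4p$ edges has a subgraph of minimum degree at least $3$, and hence a cycle of length at most $g=O(\ell)$. So all but $4p$ of these positions split into edge-disjoint cycles of length at most $g$.

For each cycle $\nu$, let $Z_\nu$ have entries $\pm\theta$ alternately along it. Its row and column sums vanish. Subtracting constants from $x$ and $y$ and applying Cauchy–Schwarz along the cycle gives

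$$|x^TZ_\nu y|\le g^2\,(x^T\mathcal E(|Z_\nu|)x)^{1/2}\,(y^T\mathcal E(|Z_\nu|)y)^{1/2}. \tag{3.1}$$

Put $B_\nu=H^{-1/2}Z_\nu H^{-1/2}$ and $C_\nu=H^{-1/2}\mathcal E(|Z_\nu|)H^{-1/2}$. Then $\sum C_\nu\preceq3I$. For $\omega>0$, taking traces shows that at most $3p/\omega$ cycles have $\|C_\nu\|>\omega$. We leave these aside. For the other cycles, (3.1) gives

$$B_\nu B_\nu^T\preceq g^4\omega C_\nu,\qquad B_\nu^TB_\nu\preceq g^4\omega C_\nu.$$

For independent random signs, [19, Theorem 4.1.1] states that

$$\mathbb E\Big\|\sum\pm B_\nu\Big\|\le\sqrt{2v\ln(2p)},\qquad v=\max\Big(\Big\|\sum B_\nu B_\nu^T\Big\|,\Big\|\sum B_\nu^TB_\nu\Big\|\Big).$$

Here $v\le3g^4\omega$. With $\omega=\ell^{-O(1)}$ we can therefore choose signs such that $\|\sum\pm Z_\nu\|_*\le\delta/(2s+2)$.

Add this sum to $Z$. Then move $\theta$ from $Z$ to $Z'$ at each remaining odd position; there are at most $4p+3pg/\omega$ of them. The entries of $Z$ are now nonnegative multiples of $2\theta$.

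The row and column sums of $Z+Z'$ have not changed. Thus $\mathcal E(Z+Z')$ changes by minus twice the symmetric part of the added sum, and stays below $3H$ through all the stages. After the last stage $Z=0$, because its row sums are at most $1$. Take $\widetilde Y=Z'$.

The last assertion follows by taking for $Y$ the negated off-diagonal part of $G$. □

### 3.1. Functions computed by small networks

Put

$$\pi(\zeta)=\tfrac12(\zeta^2+\zeta^3),\qquad\chi(\zeta)=1+\zeta+\tfrac12\zeta^2,\qquad\phi(\zeta)=\frac{\sigma}{1+\sigma-\pi(\zeta)},$$

so that $1-\pi=(1-\zeta)\chi$. The parameter $\sigma$, with $e^{-O(\ell)}\le\sigma\le1$, is chosen in Section 4. We work on the disc

$$\mathbb D=\{\zeta:|\zeta|\le1+\sigma\ell^{-c_1}\}.$$

The constant $c_1$ is taken large enough at the end. The estimates below persist when $\mathbb D$ shrinks, so their constants do not depend on $c_1$. On $\mathbb D$ we have $|\phi|\le2$ and, since $\chi$ has the zeros $-1\pm\mathrm i$, also $|\chi|\ge1/25$.

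A matrix function $\Phi(\zeta)$ is called *cheap* if it is a product of $\ell^{O(1)}$ sparse factors with two properties:

- Each nonzero entry of a factor is $\alpha\phi$ or $\alpha\zeta^j$, with $\alpha$ real and $0\le j\le\ell^{O(1)}$.
- Every product of consecutive factors has norm at most $e^{O(\ell)}$ on $\mathbb D$.

A sum of $\ell^{O(1)}$ cheap functions is cheap: copy the input, apply the terms in parallel, and add. A product of $\ell^{O(1)}$ cheap functions is cheap if all products of consecutive ones have norm at most $e^{O(\ell)}$. These two rules will be nested only a bounded number of times.

**Lemma 3.2.** *Let $\Phi$ be cheap. There are an integer $N=\ell^{O(1)}$ of prescribed parity and a network with $p\,\ell^{O(1)}$ cells, coefficients at most $e^{O(\ell)}$ in modulus, inputs $v$ and output cells $o$, with the following property. If $\zeta\in\mathbb D$ and the cell equations hold up to an error vector $f$, then*

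$$\|o-\zeta^N\Phi v\|\le e^{O(\ell)}\|f\|,$$

*and every cell value has modulus at most $e^{O(\ell)}(\|\zeta v\|+\|f\|)$.*

**Proof.** A chain of $j+1$ cells multiplies its input by $\zeta\cdot\alpha\zeta^j$. The three cells

$$u=\zeta(u_1+\alpha'w),\qquad u_1=\tfrac12\zeta\theta(u+u_2),\qquad u_2=\zeta u \tag{3.2}$$

give $(1-\theta\pi)u=\zeta\alpha'w$. With $\theta=1/(1+\sigma)$ and $\alpha'=\alpha\sigma\theta$, they multiply $w$ by $\zeta\cdot\alpha\phi$. The determinant of (3.2) then has modulus at least $\sigma/4$ on $\mathbb D$.

Add the terms of each row of a factor $\Phi_i$ by a binary tree, padded with copying cells to a common depth. This computes $\zeta^h\Phi_i$ with $h=O(\ell)$. Connect these networks in series, and append a copying layer if the parity requires it.

An error in one stage is amplified by at most $e^{O(\ell)}$ within that stage. Afterwards it is multiplied by a product of consecutive factors and by a power of $\zeta$. All powers of $\zeta$ that occur have modulus at most $2$ when $c_1$ is large. Finally, the inputs enter the equations only through $\zeta v$. □

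The next lemma follows the sparsified block elimination of [13,16]. The use of the norms of all the Schur complements together comes from [5].

**Lemma 3.3.** *If $G$ is sparse and $\delta=e^{-O(\ell)}$, there is a cheap constant matrix $X$ with $\|X-G^{-1}\|\le\delta$.*

**Proof.** Start with $G_0=G$. Given a dominant $G_j$ on an index set $V_j$, put $H_j=H(G_j)$. By Lemma 3.1 choose a sparse dominant matrix

$$A_j=G_j+E_j,\qquad\|H_j^{-1/2}E_jH_j^{-1/2}\|\le\theta.$$

Next choose $F_j\subset V_j$, with $|F_j|\ge|V_j|/8$, such that the Jacobi matrix of $D_j=(A_j)_{F_jF_j}$ has maximum norm at most $1/2$. Such a set exists: select each index with probability $1/4$ and discard the selected rows that violate the bound. By Markov's inequality, a selected row survives with probability at least $1/2$.

Let $G_{j+1}$ be the Schur complement of $A_j$ on $V_{j+1}=V_j\setminus F_j$. The process ends within $s=O(\ell)$ steps, and we take $\theta=1/(8s)$. By (1.4), all $\|H_j^{-1}\|$ remain at most $e^{O(\ell)}$.

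Extend the $E_j$ by zeros and set $\overline G=G+\sum E_j$. The Schur complement of $\overline G$ on $V_j$ is $G_j+\sum_{l\ge j}E_l$. Its block pivots are therefore the $D_j$, and it is nonsingular. Define

$$\Gamma_{ij}=\|H_i^{1/2}(\overline G^{-1})_{V_iV_j}H_j^{1/2}\|,\qquad\Gamma=\max_j\Gamma_{jj},\qquad|x|_j=\|H_j^{1/2}x_{V_j}\|.$$

Suppose that $\overline Gx=f$ is supported in $V_j$. For $i<j$, the vector $A_ix_{V_i}$ vanishes on $F_i$, so (1.4) gives $|x|_{i+1}^2\ge(1-\theta)|x|_i^2$. Hence $\Gamma_{ij}\le2\Gamma$ for $i\le j$. The same argument for the transposes covers $i>j$.

If also $\|H_j^{-1/2}f_{V_j}\|=1$, multiplying the Schur complement equation on $V_j$ by $x_{V_j}^T$ gives

$$|x|_j^2\le|x|_j+\theta\sum_{l\ge j}|x|_l^2.$$

Thus $\Gamma^2\le\Gamma+4s\theta\Gamma^2$, and $\Gamma\le2$. Consequently $I-\overline G^{-1}G=\overline G^{-1}\sum E_j$ has norm at most $4s\theta=1/2$ with respect to $\max_j|x|_j$. This norm is equivalent to the Euclidean one within a factor $e^{O(\ell)}$.

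Block elimination writes $\overline G^{-1}$ as a product of at most $s$ upper triangular factors, the matrix $\bigoplus D_j^{-1}$, and at most $s$ lower triangular factors. The triangular factors differ from the identity by the blocks $-D_j^{-1}(A_j)_{F_jV_{j+1}}$ and $-(A_j)_{V_{j+1}F_j}D_j^{-1}$. By dominance, the upper ones have $\infty$-norm at most $2$ and the lower ones have $1$-norm at most $2$. All consecutive products therefore have norm at most $e^{O(\ell)}$.

Replace each $D_j^{-1}$ by $O(\ell)$ terms of its Neumann series. This gives a cheap $X_0$ for which $I-X_0G$ has norm at most $3/4$ in the norm above. Now take $X=\sum_i(I-X_0G)^iX_0$, with $O(\ell)$ terms. □

## 4. Construction and convergence analysis

We choose a small set $C$ of coarse unknowns. A network will estimate their error and change them, at each step, by a small multiple of this estimate. All the remaining unknowns of $V$ follow the ordinary iteration for $\widehat A$. The final stability estimate is a small gain argument in the sense of Zames [21]. See [2] for the control view of iterative methods.

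### 4.1. Choice of the indices

Let $q=\lceil k\ell^{c_3}\rceil$, where $c_3$ is a large constant. Taking $c_0\ge c_3$ ensures $q\le n$.

Partition the indices into $p\le n/q$ parts, each connected in the strong graph and of size between $q$ and $(\Delta+1)q$. To do so, repeatedly remove from a rooted spanning tree a minimal subtree with at least $q$ vertices, and join the remainder to the last part. In case (b), use instead rectangles with sides between $\lceil\sqrt q\rceil$ and $2\lceil\sqrt q\rceil$.

Choose one index $i\ne1$ in each part so that the pairs $\{i-1,i\}$ belonging to different parts are at distance at least $3$. Each candidate conflicts with at most $4(1+\Delta^2)$ others. The choice is therefore possible by Haxell's theorem [10]: if a graph of maximum degree $g$ is partitioned into classes of size at least $2g$, then some independent set meets every class. Let $C$ be the set of chosen indices.

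Next choose greedily $\lceil p\ell^{c_2}\rceil$ indices at distance at least $3$ from each other and from all these pairs. At least $n/(1+\Delta^2)-2p$ can be found. They form $R$ in the Jacobi case. In the Gauss–Seidel case we also put in $R$ the predecessors $i-1$, $i\in C$.

The networks below will need $p\,\ell^{O(1)}$ indices, with an exponent independent of $q$ and $R$. This determines $c_2$. We then take $c_3$ so large that the choices above are possible and

$$(\Delta+2)|R|+2p\le n/k. \tag{4.1}$$

Put $F=V\setminus C$. If $x$ vanishes on $C$, then each $x_j^2$ is at most $\mathcal R$ times the sum of the squared differences of $x$ over the strong edges of the part containing $j$. In general we may take $\mathcal R=(\Delta+1)q$, by following a path. For the rectangles we may take $\mathcal R=O(\log q)$, because effective resistances in a square grid are at most logarithmic in its size [3], and each rectangle is a union of two overlapping squares. By (1.3) and (1.4),

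$$H(\widehat A_{FF})\succeq\frac2tI,\qquad t=O(q^2)\text{ in case (a)},\quad t=O(q\log q)\text{ in case (b)}. \tag{4.2}$$

In both cases $1\le t\le e^{O(\ell)}$.

### 4.2. A sparse model of the coarse equations

For Gauss–Seidel, put $A'=\widehat A$.

For Jacobi, choose for each $i\in C$ an adjacent index $i'$ with the largest value of $m_i=|a_{ii'}|$. Then $i'\in F$, and rows $i,i'$ of $\widehat A$ are those of $A$. Form $A'$ from $\widehat A$ by adding $m_i/(2a_{i'i'})$ times row $i'$ to row $i$. This eliminates half of one entry, as in the parametrized preconditioners of [12].

In both cases $A'$ is a Z-matrix. Its Schur complement on $C$ equals that of $A$, which we denote by $G$. From now on $H=H(G)$. By (1.4), the results of Section 3 apply to $G$.

Write $\widehat A_{FF}=D_F-N_F$, where $D_F$ is its diagonal. Since $\|N_F\|\le1$, (4.2) shows that $D_F-(1+1/t)N_F$ is a nonsingular M-matrix whose inverse has norm at most $t$. This inverse dominates the Neumann series of $\widehat A_{FF}[\zeta]^{-1}$ for $|\zeta|\le1+1/t$. Hence the Schur complement of $A'[\zeta]$ on $C$ has the form

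$$\mathcal G(\zeta)=D-\sum_{l\ge0}\zeta^lQ_l,\qquad Q_l\ge0,\qquad\|Q_l\|\le e^{O(\ell)}(1+1/t)^{-l}, \tag{4.3}$$

where $D=\operatorname{diag}(a'_{ii})_{i\in C}$. The matrix $Q=\sum Q_l=D-G$ has row and column sums at most $1$, and $\|D^{-1}\|\le\|H^{-1}\|$. Moreover,

$$\mathcal G(\zeta)=G+(1-\zeta)W(\zeta),\qquad W(\zeta)=\sum_{l\ge1}(1+\zeta+\dots+\zeta^{l-1})Q_l. \tag{4.4}$$

The term $(1-\zeta)W$ is the delayed response of the unknowns in $F$. An approximate inverse of $G$ could amplify it enormously, so it has to be subtracted first.

Choose an integer $L=O(t\ell)$, $L\ge2t$, and an integer $J=O(\ell)$ such that

$$\sum_{l\ge L}l\Big(1+\frac1{2t}\Big)^l\|Q_l\|\le\lambda_{\min}(H),\qquad 3L\,2^{-J}\le\lambda_{\min}(H). \tag{4.5}$$

Set $\sigma=1/(150L)$ and $\psi=\phi^J$.

**Lemma 4.1.** *The function $\psi I$ is cheap, and on $\mathbb D$ we have $|\psi|\le2$ and $|\psi-1|\le t\,\ell^{O(1)}|1-\zeta|$. There is a cheap $\Omega(\zeta)$ such that*

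$$|1-\zeta|\,\|\Omega-\psi W\|_*\le\min\{6,\ (4L+2)|1-\zeta|\},\qquad\zeta\in\mathbb D. \tag{4.6}$$

**Proof.** For large $c_1$ we have $|\pi|\le1+\sigma/(2J)$ on $\mathbb D$. Hence $|\phi|^j\le2$ for $0\le j\le J$. The identity

$$(1-\zeta)\chi\phi=\sigma(1-\phi)$$

gives the bound on $|\psi-1|$. It also shows that $\xi=L(\zeta-1)\phi$ satisfies $|\xi|\le75L\sigma=1/2$.

By (4.5), the terms with $l\ge L$ contribute at most $1$ to $\|W\|_*$. Expand the other terms about $\zeta=1$. The coefficient of $(\zeta-1)^j$ is $L^{j+1}Y_j$, where

$$0\le Y_j=L^{-j-1}\sum_{l<L}\binom l{j+1}Q_l\le Q.$$

Since $|\zeta|^L\le3$, Taylor's formula bounds the remainder after $J$ terms, entrywise in modulus, by $3L(L|\zeta-1|)^JQ$. After multiplication by $\psi$, this remainder has norm at most $3L|\xi|^J$, hence at most $1$ in $\|\cdot\|_*$.

Apply Lemma 3.1 to each $Y_j$ with $\delta=1/4$, and put

$$\Omega=L\sum_{j<J}\xi^j\phi^{J-j}\widetilde Y_j.$$

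This function is cheap. Since $|\phi^{J-j}|\le2|\phi|$ and $L\ge2$, the three errors add up to

$$\|\Omega-\psi W\|_*\le L|\phi|+2|\phi|+1\le2L|\phi|+1.$$

Now use $|\phi|\le2$ and $L|1-\zeta||\phi|\le1/2$. □

### 4.3. The rows of the coarse unknowns

We now define $K=P_0(\widehat A\oplus I_R)$. We write its rows as linear forms in a vector $x$ indexed by $V$ and in the variables indexed by $R$. The rows in $F$ are those of $\widehat A$, and unused indices of $R$ keep their identity rows.

Fix $\zeta\in\mathbb D$ and consider a solution of the system with matrix $K[\zeta]$ and right-hand side $f$. The symbol $\doteq$ will mean equality up to a term of norm at most $e^{O(\ell)}\|f\|$. Put $e=x_C$. Eliminating $x_F$ gives $(A'[\zeta]x)_C\doteq\mathcal Ge$.

In both constructions below, $w$ is a vector of $p$ cells, to be specified in Section 4.4.

*The Gauss–Seidel method.* For $i\in C$, let $y_i$ be the variable with index $i-1$. Take

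$$\text{row }i-1:\quad(A'x)_i+y_i+w_i,\qquad\qquad\text{row }i:\quad(A'x)_i+y_i.$$

Relays are used, if necessary, so that $w_i$ carries one factor $\zeta$. The two rows are consecutive, so the factors $\zeta$ in their terms $(A'x)_i$ differ only at $x_i$. Therefore

$$\mathcal Ge\doteq-y,\qquad(1-\zeta)e\doteq\zeta D^{-1}w. \tag{4.7}$$

In this case put $M=\widetilde M=D$.

*The Jacobi method.* Introduce vectors $u$ and $g$ of variables indexed in $R$. Take

$$\text{row }i:\quad(A'x)_i-u_i,\qquad\qquad\text{row of }g_i:\quad g_i-(A'x)_i.$$

Then $g\doteq\mathcal Ge-(1-\zeta)De$, and so

$$\mathcal Ge\doteq\zeta u,\qquad(1-\zeta)e\doteq D^{-1}(\zeta u-g). \tag{4.8}$$

By Lemma 3.2, a network with inputs $u,g$ produces $o'\doteq\zeta^{d-3}\chi(1-\zeta)e$, for some even $d=\ell^{O(1)}$. Put $a=\beta/(4\Delta d^2)$ and introduce the cells $w'=\zeta(w-ao')$.

Let each $u_i$ be the first cell of a loop (3.2), with input $w_i'$ and $\theta=\alpha'=1$. Then $(1-\zeta)\chi u\doteq\zeta w'$. Together with (4.8), this gives

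$$(1-\zeta)\chi M_0e\doteq\zeta^3w,\qquad M_0(\zeta)=\mathcal G(\zeta)+a\zeta^dI. \tag{4.9}$$

Let $\widetilde G$ be given by Lemma 3.1 with $\delta=1/50$, and put

$$M=\chi M_0,\qquad\widetilde M=\chi\big[\psi(\widetilde G+a\zeta^dI)+(1-\zeta)\Omega\big].$$

**Lemma 4.2.** *In both cases $\widetilde M$ is cheap, and on $\mathbb D$*

$$\|M^{-1}\|\le e^{O(\ell)},\qquad\|M^{-1}\widetilde M-I\|_H\le\tfrac1{20}+t\,\ell^{O(1)}|1-\zeta|.$$

**Proof.** Cheapness follows from the definitions, and only the Jacobi estimates need proof. Let $|\zeta|=1$, and let $r_i,c_i$ be the row and column sums of $G$. For any complex vector $z$,

$$2\operatorname{Re}z^*\mathcal Gz=\sum_{l,i,j}(Q_l)_{ij}|z_i-\zeta^lz_j|^2+\sum_i(r_i+c_i)|z_i|^2. \tag{4.10}$$

Extend $z$ to $F$ by $(A'[\zeta]z)_F=0$, and fix $i\in C$. The equation at $i'$ reads

$$z_{i'}=\mu\zeta z_i+s,\qquad\mu=\frac{|a_{i'i}|}{a_{i'i'}},\qquad s=\frac{\zeta}{a_{i'i'}}\sum_{j\ne i,i'}|a_{i'j}|z_j.$$

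Here $s=\sum_{l\ge0}\sum_{j\in C}\omega_{lj}\zeta^lz_j$ with $\omega_{lj}\ge0$. Put $\omega=\sum\omega_{lj}$. By the definition of $A'$, the $i$th component of $\sum\zeta^lQ_lz$ equals

$$\tfrac12m_i\big[\mu\zeta^2z_i+(1+\zeta)s\big]$$

plus other terms with nonnegative coefficients.

At $\zeta=1$, the extension of the all-ones vector lies between $0$ and $1$, and its value at $i'$ is $\mu+\omega$. Hence

$$r_i\ge(A\mathbf1)_i+m_i(1-\mu-\omega).$$

For every complex number $v$ we also have

$$|z_i-v|^2+|z_i-\zeta v|^2\ge\tfrac12|1-\zeta|^2|z_i|^2\ge\tfrac18|1-\zeta^2|^2|z_i|^2.$$

It follows that row $i$ contributes to (4.10) at least

$$\tfrac1{16}\big(m_i+(A\mathbf1)_i\big)|1-\zeta^2|^2|z_i|^2.$$

Since $i$ lies on a strong edge, $\beta\le a_{ii}\le\Delta m_i+(A\mathbf1)_i$. Thus, for $z$ indexed by $C$,

$$\operatorname{Re}z^*\mathcal Gz\ge\frac\beta{32\Delta}|1-\zeta^2|^2\|z\|^2.$$

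As $d$ is even, $\operatorname{Re}\zeta^d\ge1-d^2|1-\zeta^2|^2/8$. The choice of $a$ therefore gives $\operatorname{Re}z^*M_0z\ge a\|z\|^2$ on the unit circle. By the minimum principle this also holds inside the circle.

Splitting the derivative of (4.3) at $l=L$ shows that $M_0$ has Lipschitz constant $O(L)$ on $\mathbb D$. For large $c_1$ we obtain, on $\mathbb D$,

$$\|M_0^{-1}\|\le2/a,\qquad\|M_0(\zeta)^{-1}-M_0(1)^{-1}\|\le t\,\ell^{O(1)}|1-\zeta|.$$

Using $\|H\|\le2$ and (1.5) for $M_0(1)=G+aI$, we find

$$\|H^{1/2}M_0^{-1}H^{1/2}\|\le\min\{4/a,\ 1+t\,\ell^{O(1)}|1-\zeta|\}.$$

The assertion now follows from Lemma 4.1 and the identity

$$M^{-1}\widetilde M=\psi I+\psi M_0^{-1}(\widetilde G-G)+(1-\zeta)M_0^{-1}(\Omega-\psi W).\qquad\square$$

### 4.4. Proof of Theorem 2.1

*The estimate of the coarse error.* For either method, take a sparse dominant $\widetilde G$ with $\|\widetilde G-G\|_*\le1/50$. By (1.5), $\|\widetilde G^{-1}G-I\|_H\le1/49$. Lemma 3.3, applied to $\widetilde G$, gives a cheap $X$ with

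$$\|XG-I\|_H\le\tfrac1{40},\qquad\|H^{1/2}XH^{1/2}\|\le2.$$

Define

$$\Psi_1=X\big[\psi\mathcal G-(1-\zeta)\Omega\big]=\psi XG+(1-\zeta)X(\psi W-\Omega).$$

By Lemma 4.1,

$$\|\Psi_1-I\|_H\le\tfrac1{20}+t\,\ell^{O(1)}|1-\zeta|,\qquad\|\Psi_1\|_H\le15. \tag{4.11}$$

Eqs. (4.7) and (4.8) express both $\mathcal Ge$ and $(1-\zeta)e$ as cheap functions of variables indexed in $R$. By Lemma 3.2, a network with inputs $(y,w)$, respectively $(u,g)$, produces

$$o\doteq\zeta^N\widetilde M\Psi_1e.$$

We complete the definition of $K$ by the cells $w=-\eta\zeta o$, where $\eta>0$ is chosen below. Altogether $p\,\ell^{O(1)}$ indices of $R$ have been used, as required in Section 4.1.

*Stability.* Substitute $w$ in (4.7) or (4.9) and multiply by $M^{-1}$. This gives

$$\big[(1-\zeta)I+\eta\Psi\big]e\doteq0,\qquad\Psi=\zeta^{N'}M^{-1}\widetilde M\Psi_1, \tag{4.12}$$

with $N'=N+2$ or $N+4$. For large $c_1$, $|\zeta|^{N'}\le1.1$ on $\mathbb D$. Write

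$$M^{-1}\widetilde M\Psi_1-I=(M^{-1}\widetilde M-I)\Psi_1+(\Psi_1-I).$$

In the first term, use the first bound of (4.11) with the constant part of the bound in Lemma 4.2, and the second with its remaining part. Since $1.1\cdot41/400<1/8$, we obtain

$$\|\Psi-I\|_H\le\tfrac18+\Lambda|1-\zeta|,\qquad\Lambda=t\,\ell^{O(1)}.$$

Choose $\eta=\min\{1/(12\Lambda),\ \sigma\ell^{-c_1}\}$ and let $|\zeta|\le1+\eta/2$. The number $\lambda=1+\eta-\zeta$ satisfies $|\lambda|\ge\eta/2$ and $|1-\zeta|\le3|\lambda|$. Hence

$$\eta\|\Psi-I\|_H\le\tfrac14|\lambda|+\tfrac14|\lambda|.$$

The matrix in (4.12) is $\lambda I+\eta(\Psi-I)$. Its inverse therefore has $H$-norm at most $4/\eta$, and so $e\doteq0$. It follows that $x_F\doteq0$.

By (4.7) and (4.8), the inputs $v$ of the networks satisfy $\zeta v\doteq0$. Lemma 3.2 then bounds all their cells. The cells $w,w'$, the loop cells $u_2,u_1,u$ and the relays are bounded in turn by their own equations. We have proved that

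$$\|K[\zeta]^{-1}\|\le e^{O(\ell)},\qquad|\zeta|\le1+\eta/2.$$

Lemma 2.1 now gives the estimate (2.1) with $4/\eta=t\,\ell^{O(1)}$ in place of $\tau$. By (4.2), this is at most $k^2\ell^{c_0}$ in case (a) and $k\,\ell^{c_0}$ in case (b), for large $c_0$.

*The number of entries.* The off-diagonal entries of $P=P_0E_\varepsilon$ are as follows.

- A row in $F$ has at most one, and only if it is adjacent to $R$.
- The row of a cell or a relay has at most two.
- For Jacobi, row $i\in C$ has entries at $i'$ and at the index of $u_i$. The row of $g_i$ has entries at $i$ and $i'$.
- For Gauss–Seidel, row $i\in C$ has an entry at $i-1$ only. Row $i-1$ has entries at $i$ and at the index of $w_i$ or its relay.

There are thus at most two in each row, and at most $n/k$ altogether by (4.1).

The diagonal entries of $P$ are $1$ on $V$ and $\varepsilon/a_{jj}$ at $j\in R$. The only exceptions are the Gauss–Seidel predecessors, where they are $(\varepsilon+|a_{i,i-1}|)/a_{i-1,i-1}$. All are positive. Dividing each row by its diagonal entry gives $I+S$ and leaves the iteration unchanged. □

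## 5. Optimality of the number of iterations

The following bound allows arbitrarily many entries in each modified row.

**Theorem 5.1.** *Let $A$ be the standard $(2d+1)$-point Dirichlet Laplacian on a $d$-dimensional cubic grid with $n$ points, in any ordering. Suppose that $S$ has at most $n/k$ nonzero rows, where $1\le k\le n$. If the Jacobi or Gauss–Seidel matrix of $(I+S)A$ satisfies $\|T^j\|\le\Gamma e^{-j/\tau}$ for all $j\ge0$, with $\tau\ge1$, then*

$$\tau\ge c_d\,\frac{k^{2/d}}{\ln^2(8n\Gamma)},$$

*where $c_d>0$ depends only on $d$.*

**Proof.** We may assume that $h=\lfloor k^{1/d}/3\rfloor\ge1$. The grid contains more than $n/k$ disjoint cubes with side $h$, so one of them contains only unchanged equations. Let $i$ be a central point of this cube. Put

$$\Lambda=\ln(4(2d+1)n\Gamma),\qquad j=\lceil\tau\Lambda\rceil,\qquad x^{(s)}=T^s\mathbf1.$$

All components of all iterates have modulus at most $\sqrt n\,\Gamma$, and $|x_i^{(j)}|<1/2$.

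Start a simple random walk at $i$ with time label $j$. At each move, lower the label by one if the method uses the old value of that neighbor. Stop when the label is $0$, when the walk leaves the cube, or after $32dj$ moves. Inside the cube the iteration averages over neighbors. Hence $x_i^{(j)}$ is the expected value of the iterate at the stopping point and label, with value zero outside the grid.

Group the first $32dj$ moves of the unstopped walk into consecutive pairs. Each pair returns to its starting point with probability $1/(2d)$, independently of the others. Inside the cube, such a pair lowers the label by at least one, in either method and any ordering. By Chernoff's bound, fewer than $j$ pairs return with probability at most $e^{-j}$. By the maximal Azuma inequality, the walk leaves the cube with probability at most $2d\exp(-h^2/(256dj))$.

Suppose that $h^2\ge256dj\Lambda$. Then the walk reaches label $0$ inside the cube, except with probability at most $(2d+1)e^{-\Lambda}=1/(4n\Gamma)$. This gives

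$$x_i^{(j)}\ge1-\frac{1+\sqrt n\,\Gamma}{4n\Gamma}\ge\frac12,$$

a contradiction. Therefore $h^2<512d\,\tau\Lambda^2$, which proves the assertion. □

After scaling to unit diagonal, these matrices belong to $\mathcal Z(2d,1/(2d))$ and have $\ell=O(\log n)$. Among iterations with $\Gamma\le n^{O(1)}$, the case $d=1$ shows that the factor $k^2$ in Theorem 2.1(a) is optimal up to powers of $\log n$. The case $d=2$ shows the same for the factor $k$ in Theorem 2.1(b). No lower bound on the spectral radius alone is asserted.

## 6. Krylov subspace methods and model problems

Since (2.1) is a bound in norm, it applies to GMRES without any assumption on eigenvectors.

**Corollary 6.1.** *Under the assumptions of Theorem 2.1, let $S$ be the matrix constructed for Jacobi and let $\widetilde D$ be the diagonal of $\widetilde A$. Apply GMRES to $\widetilde D^{-1}\widetilde Ax=\widetilde D^{-1}\widetilde b$, restarting every $\lceil\tau(c_0\ell+1)\rceil$ steps. Then each cycle at least halves the norm of the preconditioned residual.*

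**Proof.** The matrix of the system is $I-T$. The residual polynomial $(1-z)^j$ is admissible, so $j$ steps multiply the residual norm by at most $\|T^j\|$. Now use (2.1). □

The differential equations used as examples in [15] are

$$-\Delta u+u=f,\qquad-\Delta u+u_x+2u_y=f,$$

on the unit square with Dirichlet conditions. Take central differences with mesh size at most $1/2$ and scale the diagonal to $1$. Both matrices belong to $\mathcal Z(4,1/8)$, their strong graph is the grid, and $\ell=O(\log n)$.

By Theorem 2.1(b), a budget of $N$ entries in $S$, with $(\log n)^{O(1)}\le N\le n$ and at most two entries per row, makes either classical method reduce the error by any fixed factor in

$$\frac nN\,(\log n)^{O(1)}$$

steps. The same is true for the five-point Laplacian. For that matrix, Theorem 5.1 shows that no $N$ entries give a better rate by more than logarithmic factors, if the transient growth is polynomial. In this sense, the balance between entries and iterations sought in [15] is that their product is $n$, up to powers of $\log n$.
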